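# Autonomous Chemical Learning Can Collapse Molecular Counts to All-or-None

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a chemical learner learn if it can hold its visible species at the data only on average? We answer this question for the vesicle-ensemble architecture of Poole, Ouldridge and Gopalkrishnan, in its quasi-equilibrium model and for finite state spaces. With fast clamping and slow learning, the architecture descends an averaged Cramér rate function. For binary species this equals the intended relative entropy up to a constant. For larger counts the outcome can be very different. Suppose that the trained species mark the extreme visible states and that the environment visits each of them. Then every trajectory converges to a single distribution supported on those states, even if it starts from a perfect model. For a single receptor with only its states trained, intermediate states vanish at all clamping and learning rates, in every finite irreducible Markov environment that varies in all visible directions. With separated timescales, we also show that every network either descends the relative entropy exactly or fails, from every initial condition, to learn almost every distribution it can represent. Finally, one extra potential species, with bookkeeping reactions of higher molecularity, restores gradient descent on the relative entropy in that limit.

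## I. Introduction

A cell meets its environment through molecular counts, and these counts are seldom binary. A chemical system that builds an internal model of its surroundings must therefore learn how often intermediate values occur. Detailed balanced chemical reaction networks (dbCRNs) are natural candidates for such models. They can implement Boltzmann machines [1,2], and with hidden species they can represent complex distributions over counts [3].

Poole, Ouldridge and Gopalkrishnan [4] proposed a way for these networks to train themselves. One feedback loop clamps a copy of the network to the environment. A second loop adjusts chemical potentials until a free copy agrees with the clamped one. They demonstrate the construction on binary units and present it as gradient descent on the relative entropy for an arbitrary dbCRN.

However, the Boltzmann learning rule fixes the *values* of the visible units, whereas a chemical potential fixes only their *means* [3]. A binary variable with mean 0 or 1 is constant, so the difference disappears for binary data. A count with mean 1 may still spend most of its time at 0 and 2. What does this difference do to learning?

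Related distinctions have been studied elsewhere. Amari [5] showed that matching a mean and conditioning lead to different algorithms, *em* and EM, and related their agreement to linearity of a conditional expectation. Goodman [6] factored a likelihood into a Cramér term and a tilted probability, and bounded the error of the resulting estimators for sums of many independent variables. Duchi, Jordan and Wainwright [7] found that unbiased channels of least information use extreme points as outputs. Recently, Zhang [8] showed that thermal machines trained with a clamp of prescribed finite strength forget rare outcomes. For the one-sided rule studied there, the error disappears as the clamp becomes strong.

In this paper we determine the long-time behavior of the chemical learner for broad classes of finite networks. Its clamp has unlimited strength, yet it can forget every intermediate state, however common that state is in the data. To our knowledge, the collapse theorems and the dichotomy below are new. They show that the general claim of [4] needs a restriction, and we give a modified architecture for which it holds on every finite state space when timescales are separated.

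## II. Background

### A. Potentiated Detailed Balanced CRNs

Throughout, a *network* is a dbCRN with a finite reachability class $\Gamma$. With species energies $G_i$, its equilibrium weight at the state $x$ is $h(x)=\prod_i e^{-G_ix_i}/x_i!$.

Let $s=s(x)\in\mathbb Z^n$ list the counts of the *trained* species, each of which is coupled to a potential species $P_i$. Let $v=v(x)\in\mathbb Z^d$ list the counts of the *visible* species. We assume that $v$ is an affine function of $s$ on $\Gamma$. This is automatic when the visible species are themselves trained.

In the clamped copy, each visible species is also coupled to a potential $\overline P_j$. Absorb constant energies and put $\theta_i=-\log[P_i]$ and $\lambda_j=-\log[\overline P_j]$. The equilibrium distribution is

$$\pi_{\theta,\lambda}(x)\propto h(x)\,e^{\theta\cdot s+\lambda\cdot v}.\tag{1}$$

The free copy has distribution $\pi_\theta=\pi_{\theta,0}$. Its visible marginal $\mu_\theta$ is the learned model.

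### B. The Learning CRN

The architecture of [4] uses the reactions

$$\overline P_j+\overline S_j\to2\overline P_j+\overline S_j,\qquad \overline P_j+Q_j\to Q_j,\qquad P_i+S_i\to2P_i+S_i,\qquad P_i+\overline S_i\to\overline S_i .$$

Here $S$, $\overline S$ and $Q$ belong to the free copy, the clamped copy and the environment. In the quasi-equilibrium vesicle ensemble, with unit scale factors, these reactions give

$$\dot\lambda=\kappa\big(Q(t)-\langle v\rangle_{\pi_{\theta,\lambda}}\big),\qquad \dot\theta=\epsilon\big(\langle s\rangle_{\pi_{\theta,\lambda}}-\langle s\rangle_{\pi_\theta}\big).\tag{2}$$

We take (2) as our model, with clamping rate $\kappa>0$ and learning rate $\epsilon>0$. The environment $Q(t)$ is a function of an irreducible finite continuous-time Markov chain. It takes values in the set $\mathcal V=v(\Gamma)$ of visible states and has stationary distribution $\psi$. The intended cost function is the relative entropy $\mathbb D(\psi\|\mu_\theta)$.

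### C. Clamping a Mean

Let $K$ be the convex hull of $\mathcal V$. We call the vertices of $K$ the *extreme* states $\mathcal W$, and the others the *intermediate* states $\mathcal N=\mathcal V\setminus\mathcal W$. For one species with counts $0,\dots,M$, the extreme states are $0$ and $M$. For binary species every state is extreme.

The Cramér rate function of a distribution $\mu$ on $\mathcal V$ is

$$I_\mu(q)=\min\{\mathbb D(\nu\|\mu):\langle v\rangle_\nu=q\}.\tag{3}$$

It is nonnegative, and it is convex and lower semicontinuous in $\mu$. At an extreme state, $I_\mu(w)=-\log\mu(w)$.

We use the following standard facts [9,10]. Let $\mu$ be positive and let $F(q)$ be the smallest face of $K$ containing $q$. Then $I_\mu(q)=-\inf_\lambda\log\langle e^{\lambda\cdot(v-q)}\rangle_\mu$, and the unique minimizer in (3) is

$$\mu^q(v)=\mu(v)\,e^{I_\mu(q)+\lambda_q\cdot(v-q)}\,\mathbf 1\{v\in F(q)\}.\tag{4}$$

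Here $\lambda_q$ is the unique minimizer of $\sum_{v\in F(q)}\mu(v)e^{\lambda\cdot(v-q)}$ among vectors parallel to $F(q)$. The distribution $\mu^q$ is the only exponential tilt of $\mu|_{F(q)}$ with mean $q$.

If $\pi$ has visible marginal $\mu$, we write $\pi^q(x)=\mu^q(v)\,\pi(x\mid v)$. This is the mean-clamped distribution of [3,4].

## III. Results Overview

We first derive the cost function that (2) descends when clamping is fast and learning is slow. We then prove that a class of expressive networks converges to its minimizer, which has no intermediate states. For receptor networks, a monotone quantity gives collapse with no assumption on the two rates. Next, we show that any network whose cost differs from the relative entropy by more than a constant almost always fails to learn. Finally, we repair the architecture. Proofs are in the Supplementary Information (SI).

## IV. The Cost Function of the Learning CRN

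Define

$$\mathcal J(\mu)=\sum_q\psi(q)I_\mu(q),\qquad b_\psi(\pi)=\sum_q\psi(q)\langle s\rangle_{\pi^q}-\langle s\rangle_\pi .\tag{5}$$

**Theorem 1.** *Fix a network and an initial condition. As $\kappa\to\infty$ and then $\epsilon\to0$, the path $\theta(\tau/\epsilon)$ converges almost surely, uniformly on bounded intervals of $\tau$, to the solution of*

$$\frac{d\theta}{d\tau}=b_\psi(\pi_\theta)=-\nabla_\theta\mathcal J(\mu_\theta).\tag{6}$$

We call (6) the *learning flow* and write $\mu_\tau=\mu_{\theta(\tau)}$. The proof, in SI B, allows targets on the boundary of $K$, where the clamping potentials have no finite steady state.

Setting $v=q$ in (4) gives a discrete form of the factorization in [6]:

$$\mathcal J(\mu)=H(\psi)+\mathbb D(\psi\|\mu)+\sum_q\psi(q)\log\mu^q(q),\tag{7}$$

where $H$ is the Shannon entropy. We call $\mu^q(q)$ the *hit probability*. It is the chance that a vesicle clamped to $q$ actually contains $q$.

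Extreme states have hit probability one, so Theorem 1 confirms the claim of [4] for binary visible species. At intermediate states, the last term of (7) rewards the network for missing its target.

The cost also has a thermodynamic meaning. The quantity $k_BT\,I_\mu(q)$ is the least excess free energy per vesicle of an ensemble with visible mean $q$. The network thus learns to be cheap to clamp.

## V. All-or-None Collapse

### A. Collapse with Separated Timescales

Consider one receptor that can release two ligands:

$$X_0\rightleftharpoons X_1+S,\qquad X_1\rightleftharpoons X_2+S.$$

The free ligand is visible, the species $X_k$ are trained, and $\psi$ is uniform on $\{0,1,2\}$. Start from the perfect model $\mu=\psi$. When the environment shows 0 or 2, the clamp forces that value and reinforces it. When it shows 1, the mean is already correct and nothing is reinforced. By symmetry, (6) reduces to $dp/d\tau=-p^2(1-p)$ for $p=\mu(1)$. The middle state is forgotten like $1/\tau$.

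This behavior is general. We say that a network *marks* a visible state $q$ if $\mathbf 1\{v=q\}$ is an affine function of $s$ on $\Gamma$. The rest of its hidden structure is arbitrary.

**Theorem 2.** *Suppose that the network marks every extreme state and that $\psi$ is positive on $\mathcal W$. Then $\mathcal J$ has a unique minimizer $\psi^\sharp$ among all distributions on $\mathcal V$, and $\psi^\sharp$ is supported on $\mathcal W$. Every trajectory of the learning flow satisfies*

$$\mu_\tau\to\psi^\sharp,\qquad \mu_\tau(\mathcal N)\le C/\tau,\qquad \mathbb D(\psi\|\mu_\tau)\ge\psi(\mathcal N)\log\tau-C$$

*for some constant $C$. The limit $\psi^\sharp$ is the output distribution of any channel $Q\mapsto V\in\mathcal V$ that minimizes mutual information subject to $\mathbb E[V\mid Q]=Q$.*

The relative entropy therefore diverges whenever the environment visits an intermediate state. For one species with counts $0,\dots,M$ and environmental mean $m$,

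$$\psi^\sharp=\Big(1-\frac mM\Big)\delta_0+\frac mM\,\delta_M ,\tag{8}$$

so only the mean survives. The theorem also covers the pixel network used in [3] to draw a face. Trained on any picture of full support, that network keeps only the four corner pixels.

### B. Collapse at Every Rate

One might hope to avoid collapse by choosing other rates. For a natural class of networks this is impossible.

A *receptor network* has trained species $X_1,\dots,X_n$, the reachable forms of a single molecule, and the form present determines the state of the vesicle. Any one macromolecule with finitely many conformations, binding a conserved pool of visible ligands, is an example. The ligands carry only clamping potentials, since any shift of their energies can be absorbed into those of the $X_a$.

**Theorem 3.** *Consider (2) for a receptor network, with any $\kappa,\epsilon>0$ and any initial condition. Suppose that the values of $Q$ have the same affine span as $\mathcal V$. Then almost surely, for every intermediate state $q$,*

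$$\mu_{\theta(t)}(q)\to0,\qquad \int_0^t\mu_{\theta(t')}(q)\,dt'=\Theta(\log t).$$

*The time average of $\langle v\rangle_{\mu_{\theta(t)}}$ converges almost surely to $\langle v\rangle_\psi$.*

Here the environment need not visit any extreme state. A signal that switches between 49 and 51, quickly or slowly, drives a receptor with 100 ligands to release either all of them or none.

The proof uses the inverse Boltzmann weights. Their time derivatives form a concave function of the visible counts at every instant, whatever the clamp is doing, and this concavity accumulates.

## VI. Which Networks Can Learn

A network that does not mark its extreme states might escape collapse. The next result shows that it still fails to learn unless the last term of (7) is constant.

**Theorem 4.** *For every network, exactly one of the following holds.*

*(A) Every hit probability $\mu_\theta^q(q)$ is independent of $\theta$. The learning flow is then gradient descent on $\mathbb D(\psi\|\mu_\theta)$ for every $\psi$.*

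*(B) For Lebesgue-almost every $\theta_*$, the environment $\psi=\mu_{\theta_*}$ cannot be learned. That is, there is $c>0$ such that every trajectory of the learning flow satisfies $\liminf_{\tau\to\infty}\mathbb D(\psi\|\mu_\tau)\ge c$.*

Case (B) includes trajectories whose potentials diverge.

Linearity, in the spirit of Amari's criterion [5], gives a simple test. In case (A), $\log(\mu_\theta/\mu_0)$ must be affine along every edge of $K$ (SI E). With one visible species, a network therefore falls under (B) as soon as its hidden species can do more than tilt the visible distribution.

For example, take $2S\rightleftharpoons D$ and $S\rightleftharpoons A$, started from two molecules of $S$, with $S$ visible and all species trained. Then

$$\frac{\mu_\theta(0)\mu_\theta(2)}{\mu_\theta(1)^2}=\frac14+\frac12e^{\theta_D-2\theta_A}.$$

This ratio depends on $\theta$, so (B) holds.

## VII. Restoring Learning with One More Potential Species

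Clamping a mean is exact at extreme states, so it suffices to make every state extreme. We use the lifting to a paraboloid familiar from computational geometry [11].

Add to the clamped copy a species $Y$ with count $y(v)=\sum_jv_j(v_j-1)$. To maintain this count, add register species $W_{j,k}$, where $k$ ranges over the reachable values of $v_j$. Initially one copy of $W_{j,v_j}$ is present for each $j$. Replace each reaction $I\rightleftharpoons O$ that changes $v$ by $\zeta$ with the family

$$I+\sum_{j:\zeta_j\ne0}\big(W_{j,k_j}+k_j(k_j-1)Y\big)\rightleftharpoons O+\sum_{j:\zeta_j\ne0}\big(W_{j,k_j'}+k_j'(k_j'-1)Y\big),\qquad k_j'=k_j+\zeta_j .\tag{9}$$

The new species have zero energy and are not trained. Only $Y$ receives a clamping potential, which is controlled by

$$\overline P_Y+Y\to2\overline P_Y+Y,\qquad \overline P_Y+2Q_j\to2Q_j\quad(j=1,\dots,d),\tag{10}$$

at rate $\kappa$. Under stochastic mass action, the second set of reactions supplies the target $y(Q)$. The environment and the free copy are unchanged.

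**Theorem 5.** *Modify any network by (9) and (10).*

*(i) In the limit of Theorem 1, $d\theta/d\tau=-\nabla_\theta\mathbb D(\psi\|\mu_\theta)$.*

*(ii) If the network marks every visible state, each trajectory of this flow satisfies $\mathbb D(\psi\|\mu_\tau)\le C/\tau$ for some $C$.*

*(iii) For a receptor network at any $\kappa,\epsilon>0$, the time averages of $\langle v\rangle_{\mu_{\theta(t)}}$ and $\langle|v|^2\rangle_{\mu_{\theta(t)}}$ converge almost surely to their values under $\psi$.*

One added potential suffices for any number of visible species. The cost is in molecularity, since the reactions (9) grow with the range of the counts.

## VIII. Discussion

Conditioning on a mean is a valid form of inference, but a learner that trains on it treats its own fluctuations as data. Theorems 2 and 3 show where this leads. Expressive networks amplify their fluctuations until only the extreme states remain, while the mean stays correct. An experiment that measured only bulk averages of the visible species would not detect the failure, but single-vesicle histograms would.

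The collapse may also be useful. Theorem 3 describes a receptor that tunes itself toward unlimited cooperativity under any fluctuating Markov signal, with no explicit reward for switching.

All of our results concern the ensemble equations (2) on a finite state space. During collapse some potential concentrations become very large or very small, so a physical system would eventually leave quasi-equilibrium. We have not treated that regime or unbounded counts. We also do not know whether an exact repair is possible with a bounded number of extra potentials and bounded molecularity.

## IX. Supplementary Information

Below, $c$ and $C$ denote positive constants that may change from line to line.

### A. Derivatives of the Cost Function

**Claim 1:** *On positive distributions, $\mu^q$ and $I_\mu(q)$ are analytic in $\mu$, and*

$$dI_\mu(q)=-\sum_v\mu^q(v)\,d\log\mu(v).\tag{11}$$

*Suppose that $\pi$ moves along a $C^1$ curve with constant support and positive visible marginal $\mu$. If $\frac d{dt}\log\pi=\xi\cdot s+\text{const}$ on the support, then*

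$$\frac d{dt}\mathcal J(\mu)=-\xi\cdot b_\psi(\pi).\tag{12}$$

*Finally, $\theta\mapsto I_{\mu_\theta}(q)$ has bounded gradient and bounded Hessian.*

**Proof:** By (4),

$$I_\mu(q)=-\min_{\lambda\parallel F(q)}\log\sum_{v\in F(q)}\mu(v)e^{\lambda\cdot(v-q)}.$$

The Hessian in $\lambda$ is a covariance that is positive definite along $F(q)$. The implicit function theorem gives analyticity, and differentiating at the minimizer gives (11).

Along the curve, normalization forces the constant to be $-\xi\cdot\langle s\rangle_\pi$. Hence $\frac d{dt}\log\mu(v)=\xi\cdot(\langle s\mid v\rangle_\pi-\langle s\rangle_\pi)$, and (12) follows from (11).

In particular, $\nabla_\theta I_{\mu_\theta}(q)=\langle s\rangle_{\pi_\theta}-\langle s\rangle_{\pi_\theta^q}$. Differentiating again gives $\mathrm{Cov}_{\pi_\theta}(s)$ minus the covariance, under $\pi_\theta^q$, of the residual of $s$ after linear regression on $v$. Both are bounded because $\Gamma$ is finite. ∎

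### B. Derivation of the Learning Flow

**Claim 2:** *Fix $\epsilon$, $T$ and a path of $Q$ with finitely many jumps in $[0,T]$. As $\kappa\to\infty$,*

$$\int_0^T\mathbb D\big(\pi_{\theta(t)}^{Q(t)}\,\|\,\pi_{\theta(t),\lambda(t)}\big)\,dt\to0 .$$

**Proof:** Put

$$f_q(\theta,\lambda)=\mathbb D(\pi_\theta^q\|\pi_{\theta,\lambda})=I_{\mu_\theta}(q)+\log\langle e^{\lambda\cdot(v-q)}\rangle_{\pi_\theta}.$$

This function is convex in $\lambda$, has infimum zero over $\lambda$, and is Lipschitz in $\theta$ uniformly in $\lambda$. The clamp obeys $\dot\lambda=-\kappa\nabla_\lambda f_Q$. As in the analysis of online gradient descent [12], convexity gives, for any fixed vector $\ell$,

$$f_Q(\theta,\lambda)\le f_Q(\theta,\ell)-\frac1{2\kappa}\frac d{dt}|\lambda-\ell|^2 .\tag{13}$$

The speed of $\theta$ is bounded independently of $\kappa$, so $\theta$ stays in a fixed compact set $B$. Taking $\ell=0$ shows that $\sup_{[0,T]}|\lambda|=O(\sqrt\kappa)$.

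Fix $\eta>0$. For each $q$ and each point of a finite $\eta$-net of $B$, choose $\ell$ with $f_q\le\eta$ at that point. Divide $[0,T]$ into finitely many intervals on which $Q$ is constant and $\theta$ moves by at most $\eta$. These choices can be made independently of $\kappa$. On each interval, some $\ell$ from the finite list satisfies $f_Q(\theta,\ell)\le C\eta$ throughout.

Integrate (13) on each interval and sum. The terms $|\lambda|^2$ telescope, and the cross terms $\lambda\cdot\ell$ total $O(\sqrt\kappa)$. Thus

$$\int_0^Tf_Q(\theta,\lambda)\,dt\le C\eta T+\frac{|\lambda(0)|^2+O(\sqrt\kappa)}{2\kappa}.$$

Let $\kappa\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 1:** The fields $b_q(\theta)=-\nabla_\theta I_{\mu_\theta}(q)$ are bounded and Lipschitz by Claim 1. Claim 2, Pinsker's inequality and Grönwall's inequality show that, as $\kappa\to\infty$, $\theta$ converges locally uniformly to the solution of $\dot\theta=\epsilon\,b_{Q(t)}(\theta)$.

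By the ergodic theorem, almost surely

$$\int_0^\tau\big(\mathbf 1\{Q(\sigma/\epsilon)=q\}-\psi(q)\big)\,d\sigma\to0$$

locally uniformly in $\tau$ as $\epsilon\to0$. Let $\theta^0$ solve (6). Integration by parts shows that the same limit holds when the integrand is multiplied by the Lipschitz function $b_q(\theta^0(\sigma))$. A second application of Grönwall's inequality completes the proof. ∎

### C. Proof of Collapse with Separated Timescales

**Proof of Theorem 2:** For each $v\in\mathcal V$, choose a distribution $R(\cdot\mid v)$ on $\mathcal W$ with mean $v$. This rounding is the extreme-point idea of [7]. The kernel $R$ preserves means and cannot increase relative entropy, so $I_{\mu R}(q)\le I_\mu(q)$ for all $q$.

Suppose $\mathcal J(\mu)<\infty$. At an extreme state we have $0<\mu(w)\le\mu R(w)\le1$, so

$$I_\mu(w)-I_{\mu R}(w)=\log\frac{\mu R(w)}{\mu(w)}\ge\mu R(w)-\mu(w).$$

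With $\psi_{\min}=\min_{\mathcal W}\psi$, summation gives

$$\mathcal J(\mu)-\mathcal J(\mu R)\ge\psi_{\min}\,\mu(\mathcal N).\tag{14}$$

A minimizer exists by lower semicontinuity, and (14) places it on $\mathcal W$. It is unique because $\mathcal J$ is a convex function plus $-\sum_w\psi(w)\log\mu(w)$, which is strictly convex on distributions over $\mathcal W$.

Next we bound $\Delta=\mathcal J(\mu_\tau)-\mathcal J(\psi^\sharp)$ by the gradient, as is done for softmax policies in [13]. Write $\mu=\mu_\tau$ and $\overline\mu=\sum_q\psi(q)\mu^q$. Convexity and (11) give

$$\Delta\le\sum_v\frac{\overline\mu(v)}{\mu(v)}\big(\psi^\sharp(v)-\mu(v)\big)=\sum_{w\in\mathcal W}\frac{\psi^\sharp(w)}{\mu(w)}\big(\overline\mu(w)-\mu(w)\big).$$

Since $\mathcal J$ decreases along the flow and $\mathcal J(\mu)\ge-\psi(w)\log\mu(w)$, each $\mu(w)$ is bounded below. Since $w$ is marked, $\overline\mu(w)-\mu(w)$ is a fixed linear function of $b_\psi$. Therefore $\Delta\le C|b_\psi|$, and

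$$\frac{d\Delta}{d\tau}=-|b_\psi|^2\le-c\Delta^2 .$$

It follows that $\Delta\le C/\tau$. By (14), $\mu_\tau(\mathcal N)\le C/\tau$, which also gives the lower bound on $\mathbb D(\psi\|\mu_\tau)$. Every limit point of $\mu_\tau$ minimizes $\mathcal J$, so $\mu_\tau\to\psi^\sharp$.

Finally, let $T$ range over channels with $\mathbb E[V\mid Q]=Q$, and let $\mathrm{MI}(T)$ be the mutual information for input $\psi$. By (3),

$$\mathcal J(\mu)=\min_T\sum_q\psi(q)\,\mathbb D(T(\cdot\mid q)\|\mu)=\min_T\big[\mathrm{MI}(T)+\mathbb D(\psi T\|\mu)\big].$$

Minimizing over $\mu$ shows that $\psi T=\psi^\sharp$ for every optimal $T$. In particular, $\psi^\sharp$ and $\psi$ have the same mean, which gives (8). ∎

### D. Proof of Collapse at Every Rate

Label the states of the receptor network by $a=1,\dots,n$, and write $\pi=\pi_\theta$ and $\overline\pi=\pi_{\theta,\lambda}$. Define

$$u_a=\frac{e^{-\theta_a}}{h(a)},\qquad Z=\sum_a\frac1{u_a},\qquad A(t)=\epsilon\int_0^t\frac{dt'}{Z}.$$

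Then $\pi(a)=1/(u_aZ)$, and (2) becomes

$$\dot u_a=\frac\epsilon Z\Big(1-\frac{\overline\pi(a)}{\pi(a)}\Big)=\dot A-\epsilon u_a\overline\pi(a).\tag{15}$$

**Claim 3:** *For all $t$ we have $Z\ge c$, $u_a\le u_a(0)+A$, $A\le Ct$ and $(1+A)^n\ge ct$. Moreover, $|\theta|=O(\log t)$ and $|\lambda|=o(t)$.*

**Proof:** The bound on $u_a$ follows from (15). Since $\sum_a\dot\theta_a=0$, the product $\prod_au_a$ is constant. The inequality of arithmetic and geometric means then gives $Z\ge c$, and hence $A\le Ct$.

The constant product also gives $1/u_a\le C(1+A)^{n-1}$. Thus $\dot A\ge c(1+A)^{1-n}$, which integrates to $(1+A)^n\ge ct$. The two polynomial bounds on $u_a$ give $|\theta|=O(\log t)$.

By (13) with $\ell=0$,

$$\frac d{dt}|\lambda|^2\le2\kappa I_{\mu_\theta}(Q)\le-2\kappa\log\mu_\theta(Q)\le C(1+|\theta|).$$

Hence $|\lambda|^2=O(t\log t)$. ∎

Now fix a state $a$ with $v(a)$ intermediate. Write $v(a)=\sum_bR_b\,v(b)$ as a convex combination of extreme states, and put

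$$U=u_a-\sum_bR_bu_b,\qquad \chi=\sum_bR_b\,e^{\lambda\cdot(v(b)-v(a))}-1 .$$

Jensen's inequality gives $\chi\ge0$. Because $\overline\pi(b)/\pi(b)$ is proportional to $e^{\lambda\cdot v(b)}$, equation (15) yields

$$\dot U=\epsilon\,u_a\,\overline\pi(a)\,\chi\ge0 .\tag{16}$$

The next claim says that the environment prevents $\chi$ from staying small.

**Claim 4:** *Let $\rho(t)\in(0,1]$ be adapted to the environment, and suppose that $\log\rho$ has a deterministic Lipschitz constant. Then almost surely there is a finite $C'$ such that, for all $t$,*

$$\int_0^t\rho\le C\int_0^t\rho\chi+C'.$$

**Proof:** Choose $b$ with $R_b>0$, and put $\zeta=v(b)-v(a)\ne0$ and $z=\zeta\cdot\lambda$. The exponents in $\chi$ have $R$-average zero, so $\chi\ge R_b(e^z-1-z)$.

By the span hypothesis, $\zeta\cdot Q$ is not constant. Some transition of the environment therefore changes it by an amount $\gamma\neq0$.

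We have $\dot z=\kappa(\zeta\cdot Q-m)$, where $m=\zeta\cdot\langle v\rangle_{\overline\pi}$. Since $\dot\theta$, $\dot\lambda$ and all covariances are bounded, $m$ has a deterministic Lipschitz constant $L>0$. Let $\delta=\min(1/4,|\gamma|/(2L))$. If the chosen transition occurs at $t_0$ and is the only one in $[t_0-\delta,t_0+\delta]$, then

$$|z(t_0+\delta)-2z(t_0)+z(t_0-\delta)|\ge\kappa(|\gamma|\delta-L\delta^2)\ge\kappa|\gamma|\delta/2 .$$

So $|z|\ge\kappa|\gamma|\delta/8$ at one of these three times.

Let $E_k$ be the event that such an interval lies inside $[k,k+1]$. Because $z$ is Lipschitz, $\int_k^{k+1}\chi\ge c$ on $E_k$. By irreducibility and finiteness, $E_k$ has conditional probability at least some $p>0$ given the past at time $k$.

Put $\rho_k=\rho(k)$. The conditional expectation of $e^{-\rho_k\mathbf 1_{E_k}}$ is at most $1-p(1-e^{-\rho_k})\le e^{-p\rho_k/2}$. Hence

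$$\exp\sum_{k<N}\rho_k\big(p/2-\mathbf 1_{E_k}\big)$$

is a nonnegative supermartingale, and so it is almost surely bounded. On $[k,k+1]$ the ratio $\rho/\rho_k$ is bounded above and below by positive constants. Comparing the sums with integrals proves the claim. ∎

**Proof of Theorem 3:** Both $\log u_a$ and $\log\overline\pi(a)$ have deterministically bounded derivatives, so Claim 4 applies to the choices of $\rho$ below.

We first show that $u_a\to\infty$. If the nondecreasing function $U$ is unbounded, this follows from $u_a\ge U$.

If $U$ is bounded, (16) gives $\int_0^\infty u_a\overline\pi(a)\chi<\infty$. Claim 4 with $\rho=\min(1,u_a\overline\pi(a))$ gives $\int_0^\infty\rho<\infty$. Since $\rho$ is Lipschitz, it tends to zero, and thus $\int_0^\infty u_a\overline\pi(a)<\infty$. Integrating (15) and using $A\to\infty$ again gives $u_a\to\infty$.

In both cases $\pi(a)=1/(u_aZ)\to0$.

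For the lower bound on the integral, note that $\epsilon\pi(a)=\dot A/u_a\ge\dot A/(u_a(0)+A)$. By Claim 3,

$$\epsilon\int_0^t\pi(a)\ge\frac1n\log t-C.$$

For the upper bound, $1+U-U(0)\le2u_a$ for all large $t$. At such times (16) gives

$$\frac d{dt}\log\big(1+U-U(0)\big)\ge\frac\epsilon2\,\overline\pi(a)\chi .$$

Since $U\le u_a=O(t)$, we obtain $\int_0^t\overline\pi(a)\chi=O(\log t)$. Claim 4 with $\rho=\overline\pi(a)$ gives $\int_0^t\overline\pi(a)=O(\log t)$. Therefore

$$\epsilon\int_0^t\pi(a)=\epsilon\int_0^t\overline\pi(a)-\theta_a(t)+\theta_a(0)=O(\log t).$$

Summing over the states $a$ with $v(a)=q$ proves both assertions about $q$.

Finally, integrate (2) and divide by $t$. Since $\theta$ and $\lambda$ are $o(t)$, the time averages of $\overline\pi-\pi$ and of $Q-\langle v\rangle_{\overline\pi}$ tend to zero. The ergodic theorem gives the assertion about the mean. ∎

### E. Proof of the Dichotomy

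**Claim 5:** *If $b_{\mu_\theta}(\pi_\theta)=0$ for all $\theta$ in a nonempty open set, then (A) holds.*

**Proof:** Put $r_\theta(q)=\langle s\rangle_{\pi_\theta^q}-\langle s\mid v=q\rangle_{\pi_\theta}$. By (4), (5) and Claim 1,

$$r_\theta(q)=-\nabla_\theta\log\mu_\theta^q(q),\qquad b_{\mu_\theta}(\pi_\theta)=\sum_q\mu_\theta(q)\,r_\theta(q).$$

Because $v$ is affine in $s$, a tilt by $e^{\lambda\cdot v}$ is a shift of $\theta$ that is linear in $\lambda$. Such a shift changes neither $\pi_\theta^q$ nor $\pi_\theta(\cdot\mid v)$, so it leaves $r_\theta$ unchanged. For $\theta$ in the open set and all small $\lambda$, it follows that

$$\sum_q\mu_\theta(q)\,e^{\lambda\cdot q}\,r_\theta(q)=0 .$$

Distinct exponentials are linearly independent, so every $r_\theta(q)$ vanishes on the open set. By analyticity it vanishes everywhere. ∎

Let $\overline{\mathcal E}$ be the closure of $\{\pi_\theta\}$ in the simplex on $\Gamma$. Let $\Omega$ be the set of $\theta$ for which some $\sigma\in\overline{\mathcal E}$ has visible marginal $\mu_\theta$ and satisfies $b_{\mu_\theta}(\sigma)=0$.

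**Claim 6:** *If (A) fails, then $\Omega$ has Lebesgue measure zero.*

**Proof:** We use three standard facts from semialgebraic geometry [14]:

- A semialgebraic set of positive measure has nonempty interior.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

Counts are integers, so $\pi_\theta$ is a rational function of the coordinates $e^{\theta_i}$. The map $\mu\mapsto\mu^q$ is semialgebraic, because $\mu^q$ is the unique distribution on $F(q)$ with mean $q$ that is proportional to $\mu(v)\prod_j z_j^{v_j}$ for some $z_j>0$. Closures and projections preserve semialgebraicity. Thus $\Omega$ and the relation defining it are semialgebraic in these coordinates.

Suppose that $\Omega$ has positive measure. Then on some nonempty open set we can select a witness $\sigma(\theta)$ that is $C^1$. There are finitely many possible supports, so we may shrink the open set to make the support constant.

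On that support, $\log(\sigma/h)$ is a limit of affine functions of $s$. These functions form a finite-dimensional space, so $\log(\sigma/h)$ and its derivatives in $\theta$ are affine in $s$.

Fix $\theta$ in the open set and fix $\psi=\mu_\theta$. Since $\sigma(\theta')$ has marginal $\mu_{\theta'}$, we may differentiate $\mathcal J(\mu_{\theta'})$ at $\theta'=\theta$ by applying (12) to $\sigma$. The derivative is zero because $b_\psi(\sigma(\theta))=0$. Applying (12) to $\pi_{\theta'}$ instead gives $b_{\mu_\theta}(\pi_\theta)=0$. Claim 5 now implies (A), a contradiction. ∎

**Proof of Theorem 4:** Under (A), equation (7) identifies the two gradients. The point $\theta_*$ is then stationary for $\psi=\mu_{\theta_*}$, so (B) fails.

Suppose that (A) fails. Take $\theta_*\notin\Omega$ and $\psi=\mu_{\theta_*}$. Let $\mathcal K_c$ be the set of $\sigma\in\overline{\mathcal E}$ whose marginal $\mu$ satisfies $\mathbb D(\psi\|\mu)\le c$. These sets are compact. Their marginals are positive, so $b_\psi$ is continuous on them. By the definition of $\Omega$, $b_\psi$ has no zero on $\mathcal K_0$. By compactness, $|b_\psi|$ is bounded away from zero on $\mathcal K_c$ for some $c>0$.

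Along any trajectory, $\int_0^\infty|b_\psi|^2d\tau<\infty$ because $\mathcal J\ge0$. Also, $b_\psi$ is Lipschitz in $\tau$ by Claim 1. Hence $b_\psi\to0$, and the trajectory eventually remains outside $\mathcal K_c$. Together with Claim 6, this proves (B). ∎

**The edge test.** Assume (A) and put $\phi=\log(\mu_\theta/\mu_0)$. Equality of the hit probabilities gives $\phi(q)=I_{\mu_0}(q)-I_{\mu_\theta}(q)$. By (3),

$$\langle\phi\rangle_{\mu_0^q}\le\phi(q)\le\langle\phi\rangle_{\mu_\theta^q}.$$

Both distributions have mean $q$, so these inequalities survive subtraction of an affine function. On a given edge, subtract the one that agrees with $\phi$ at the endpoints. For $q$ inside the edge, both distributions are supported on the edge and give positive weight to its endpoints. The remainder can therefore have neither a positive maximum nor a negative minimum, so it vanishes.

### F. Correctness of the Modified Architecture

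**Proof of Theorem 5:** The reactions (9) keep the registers equal to $v$ and the count of $Y$ equal to $y(v)$. Whenever an original reaction can fire, exactly one member of its family can fire. The modified reachability class is therefore in bijection with $\Gamma$. Its equilibrium weight is $h(x)/y(v)!$, so its conditional distribution given $v$ is that of the free copy.

By (10), the clamp obeys (2) with visible vector $(v,y(v))$ and target $(Q,y(Q))$. For every $q\in\mathcal V$,

$$y(v)-\sum_j(2q_j-1)v_j+|q|^2=|v-q|^2 .$$

The left side is affine in $(v,y)$, and the right side vanishes only at $v=q$. Thus $(q,y(q))$ is extreme, and the corresponding mean-clamped distribution is exactly $\pi_\theta(\cdot\mid v=q)$.

The proof of Claim 2 uses only the form (1) for the clamped copy and the bounded speed of $\theta$, so it applies here. The proof of Theorem 1 then applies with the bounded Lipschitz fields

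$$b_q(\theta)=\langle s\mid v=q\rangle_{\pi_\theta}-\langle s\rangle_{\pi_\theta}=\nabla_\theta\log\mu_\theta(q).$$

This proves (i).

For (ii), write $\mathbb D=\mathbb D(\psi\|\mu_\tau)$. Since $\mathbb D$ decreases, $\mu_\tau$ is bounded below on the support of $\psi$. Since $q$ is marked, $\psi(q)-\mu_\tau(q)$ is a fixed linear function of $\nabla_\theta\mathbb D$. The inequality $\log x\le x-1$ gives

$$\mathbb D\le\sum_q\frac{\psi(q)}{\mu_\tau(q)}\big(\psi(q)-\mu_\tau(q)\big)\le C|\nabla_\theta\mathbb D| .$$

Hence $d\mathbb D/d\tau\le-c\,\mathbb D^2$, and $\mathbb D\le C/\tau$.

For (iii), equation (15) and Claim 3 remain valid, with the marginal of the modified copy used in the bound on $\lambda$. The last paragraph of the proof of Theorem 3 then applies to $(v,y(v))$. Since $|v|^2=y(v)+\sum_jv_j$, the result follows. ∎
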